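\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\var{\mathrm{var}}
\def\tr{\mathrm{tr}}
\def\cp{\stackrel{p}{\rightarrow}}
\def\cd{\stackrel{d}{\rightarrow}}
\def\ER{E_{\mathcal R}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Asymptotic Normality for the High Dimensional Signed Rank Test under Elliptical Distributions, with a Corrected Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the high dimensional signed rank statistic is asymptotically normal under the null hypothesis, for elliptical data whose scatter matrix satisfies $\tr(\Sigma^4)=o(\tr^2(\Sigma^2))$. One coupling reduces the statistic, given the radii, to a weighted sum of independent $\chi^2_1$ variables. The variance stated by Feng (2018) is correct exactly when the ratio of two independent radii tends to one in probability. In general it must be multiplied by an explicit factor. We also treat local alternatives, where Feng's centering requires a further condition that we show to be necessary and sufficient. Under moment conditions on the radius, the corrected efficiency still lies between those of the $t$ test and the sign test.
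\end{abstract}

\end{frontmatter}

\section{Introduction}
The $t$ test, the sign test and the signed rank test each have a version for data whose dimension $p$ may exceed the sample size $n$. Chen and Qin (2010) average inner products of distinct observations, and Wang, Peng and Li (2015) average inner products of their spatial signs. The signed rank (SR) version uses the spatial signs of pairwise sums. Chakraborty and Chaudhuri (2017) studied it for randomly scaled mixing sequences, letting first $p$ and then $n$ tend to infinity. Feng (2018) stated its null and local limit laws for elliptical data as $n,p\to\infty$ together, and used them to compare the three tests.

Feng's argument for the null law starts from a Hoeffding decomposition, bounds two remainders, and approximates the projection. It then checks the two conditions of a martingale central limit theorem by means of moment formulas on the sphere up to order eight. It also uses Lemma 3 of Feng (2015a), which asserts that a constant $\tau_F$ tends to $1/2$. That assertion fails unless the radius concentrates, and \emph{Theorems 1 and 2 of Feng (2018) are false as printed}. A normal mixture is already a counterexample.

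We prove corrected forms of both theorems under weaker assumptions, and recover the printed conclusions in every case in which they are true. The main observation is that the spatial sign of a pairwise sum is close to a vector that is exactly Gaussian given the radii. The mean squared error is at most $18\,\tr(\Sigma^2)/\tr^2(\Sigma)$, which is small enough to make the substitution directly in the statistic. What remains is a Gaussian quadratic form, and we diagonalize it. The null law thus needs no Hoeffding decomposition, no martingale and no higher moments on the sphere. The only limit theorem it uses is the Berry--Esseen bound for independent summands.

Several ingredients come from earlier work. Conditioning on the scale variables, and a variance that depends on them, appear in Chakraborty and Chaudhuri (2017, Theorem 3.3). Approximation by Gaussian quadratic forms was used by Xu, Zhang and Wu (2014) for sample means. Zhao and Feng (2026) obtained such an approximation for the sign test by Lindeberg replacement, where we use a direct coupling. Bounding a variance by counting shared indices goes back to Hoeffding (1948).

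\section{High dimensional signed rank test}
Let $X_i=\theta+R_i\Sigma^{1/2}u_i$, $i=1,\dots,n$, be i.i.d., where $u_i$ is uniform on the unit sphere of $\mathbb R^p$ and the radius $R_i>0$ is independent of $u_i$. This covers every elliptical distribution with a density. The center $\theta$, the positive definite matrix $\Sigma$ and the law of the radius may all vary with $(n,p)$. A scalar can be moved between $\Sigma$ and $R_i$, so we fix $\tr(\Sigma)=p$. This convention is explicit in Feng (2015a) and implicit in Feng (2018).

To test $H_0:\theta=0$ against $H_1:\theta\ne0$, put $U(x)=x/\|x\|$, $U(0)=0$, and
\[
T_n=\frac1{P_n^4}\sum^{*}U(X_i+X_j)^TU(X_k+X_l),\qquad
\sigma_n^2=\frac{8\,\tr(\Sigma^2)}{n^2p^2}.
\]
The sum runs over the $P_n^4=n(n-1)(n-2)(n-3)$ quadruples of distinct indices. The radial law enters through
\[
a_{ij}=\frac{R_i}{(R_i^2+R_j^2)^{1/2}},\qquad w(R_1)=E(a_{12}\mid R_1),\qquad
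\tau=E\,w(R_1)^2=E(a_{12}a_{13}).
\]
Since $Ea_{12}\ge Ea_{12}^2=1/2$, Jensen's inequality gives $1/4\le\tau\le1/2$.

Feng (2018) imposes the following two conditions. We need only the first.
\begin{enumerate}
\item[(C1)] $\tr(\Sigma^4)=o(\tr^2(\Sigma^2))$.
\item[(C2)] $\tr(\Sigma^2)-p=o(p^2/n)$.
\end{enumerate}

\begin{thm}\label{th1}
Assume (C1) and $H_0$. As $n,p\to\infty$,
\[
\frac{T_n}{2\tau\sigma_n}\cd N(0,1).
\]
Moreover, the following are equivalent: $T_n/\sigma_n\cd N(0,1)$; $\tau\to1/2$; and $R_1/R_2\cp1$.
\end{thm}

The first of the three equivalent statements is the conclusion of Theorem 1 of Feng (2018).

For $\theta\ne0$, we consider local alternatives.
\begin{enumerate}
\item[(C3)] $\|\theta\|^2=O(c_0^{-2}\sigma_n)$, where $c_0=E\|X_1+X_2\|^{-1}$.
\end{enumerate}
This is the first half of Feng's condition (C3). Its second half, $\theta^T\Sigma\theta=o(npc_0^{-2}\sigma_n)$, is not needed. Define
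\[
b_{ij}=(R_i^2+R_j^2+4\|\theta\|^2)^{-1/2},\qquad K_n=\frac1{P_n^4}\sum^*b_{ij}b_{kl},
\]
and let $\rho=(R_1^2+R_2^2)^{1/2}$ and $c_1=E\rho^{-1}$. The next two conditions concern only the choice of centering.
\begin{enumerate}
\item[(C4)] $(K_n-c_0^2)\|\theta\|^2=o_p(\sigma_n)$.
\item[(C5)] $E\rho^{-2}$ is finite and is $O(c_1^2)$.
\end{enumerate}

\begin{thm}\label{th2}
Assume (C1) and (C3). As $n,p\to\infty$,
\[
\frac{T_n-4K_n\|\theta\|^2}{2\tau\sigma_n}\cd N(0,1).
\]
Moreover:
\begin{enumerate}
\item[(a)] $K_n$ may be replaced by $c_0^2$ if and only if (C4) holds;
\item[(b)] $(T_n-4c_0^2\|\theta\|^2)/\sigma_n\cd N(0,1)$ if and only if (C4) holds and $\tau\to1/2$;
\item[(c)] (C5) implies (C4) and $c_0/c_1\to1$.
\end{enumerate}
\end{thm}

The limit in (b) is the conclusion of Theorem 2 of Feng (2018). Condition (C5) holds if $R_1^2=\xi^2\chi_p^2$, where $\xi>0$ is independent of $\chi_p^2$ and has a fixed law with $E\xi^{-2}<\infty$. Indeed, $E\rho^{-2}\le E\xi^{-2}/(p-2)$, and $\rho/\sqrt p$ is tight. This includes the normal law, multivariate $t$ laws with fixed degrees of freedom, and fixed finite scale mixtures of normals.

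\section{Power comparison}
Assume (C1), (C3) and (C5), and that $ER_1^2$ and $ER_1^{-1}$ are finite. Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. By Theorem \ref{th2}, the test that rejects when $T_n>2\tau\sigma_nz_\alpha$ has power
\[
\Phi\left(-z_\alpha+e_{\rm SR}\frac{np\|\theta\|^2}{\sqrt{2\,\tr(\Sigma^2)}}\right)+o(1),
\qquad e_{\rm SR}=\frac{c_1^2}{\tau}.
\]
Under their own regularity conditions, the $t$ test (CQ) of Chen and Qin (2010) and the sign test (SS) of Wang, Peng and Li (2015) have powers of the same form, with $e_{\rm CQ}=1/ER_1^2$ and $e_{\rm SS}=(ER_1^{-1})^2$. We take these two coefficients as quoted in Feng (2018). An asymptotic relative efficiency (ARE) is a ratio of two such coefficients.

Feng's comparison uses $2c_1^2$ in place of $e_{\rm SR}$. The correction favors SR, but the ordering is unchanged:
\[
e_{\rm CQ}\le 2c_1^2\le e_{\rm SR}\le e_{\rm SS}.
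\]
The first inequality is Jensen's, $c_1\ge(E\rho^2)^{-1/2}$, and the second is $\tau\le1/2$. For the third, $w(r)$ increases while $1/r$ decreases, so Chebyshev's association inequality gives
\[
c_1=E\{w(R_1)/R_1\}\le Ew(R_1)\,ER_1^{-1}\le\sqrt\tau\,ER_1^{-1}.
\]
In effect, SR acts as a weighted sign test, in the sense of Feng (2015b), with the increasing weight $w$.

\section{Examples}
Both examples have $\Sigma=I_p$, have densities, and satisfy all the conditions of Feng (2018).

\begin{enumerate}
\item[(I)] \emph{The factor $2\tau$ is needed.} Let $X_i\sim0.8N(0,I_p)+0.2N(0,9I_p)$. The limit law of $R_i/\sqrt p$ puts mass $0.8$ at $1$ and $0.2$ at $3$. Hence
\[
\tau\to0.8\left(\frac{0.8}{\sqrt2}+\frac{0.2}{\sqrt{10}}\right)^2
+0.2\left(\frac{2.4}{\sqrt{10}}+\frac{0.2}{\sqrt2}\right)^2\approx0.4786,
\]
and the normal limit of $T_n/\sigma_n$ has variance about $0.916$. For this error law, the correction raises the limiting ARE(SR,CQ) from $1.65$ to $1.72$, and ARE(SR,SS) from $0.84$ to $0.88$.

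\item[(II)] \emph{Condition (C4) is not automatic.} Let $p=n^{14}$ and $\|\theta\|=n^{-4}$, so that $\sigma_n=\sqrt8\,\|\theta\|^2$. Let $R_i$ be uniform on $(0,n^{-5})$ with probability $n^{-2}$, and uniform on $(1,1+1/n)$ otherwise. Then $\tau\to1/2$. Lemma \ref{le3} below gives $c_0\sim Eb_{12}\to2^{-1/2}+1/2$, so (C3) holds. With probability at least $1-1/n$ the sample contains no small radius. Therefore $K_n\cp1/2$, and (C4) fails.
\end{enumerate}

\section{Discussion}
Theorem \ref{th1} needs no moment of the radius and no relation between $n$ and $p$. The constant $\tau$ is the large $p$ form of Feng's
\[
\tau_F=E\|E\{U(\varepsilon_1+\varepsilon_2)\mid\varepsilon_1\}\|^2,\qquad \varepsilon_i=R_iu_i.
\]
To see this, apply Lemma \ref{le1} below with $\Sigma=I_p$. In its notation $E(H_{12}\mid R_1,G_1)=w(R_1)Z_1$, so $|\sqrt{\tau_F}-\sqrt\tau|\le\sqrt{18/p}$. Thus $\tau_F\to1/2$ only when $R_1/R_2\cp1$. A studentized version of the test should estimate $4\tau^2\tr(\Sigma^2)$ rather than $\tr(\Sigma^2)$. We have not studied that estimation problem.

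\section{Appendix: Theorem Proofs}
Put $\Lambda=\Sigma/p$ and $s^2=\tr(\Lambda^2)$, and let $\lambda$ be the largest eigenvalue of $\Lambda$. Then $\sigma_n=\sqrt8\,s/n$. From $\tr(\Lambda)=1$, $\lambda^4\le\tr(\Lambda^4)$ and (C1),
\[
1/p\le s^2\le\lambda\le\lambda/s\to0.
\]
We write $\ER$ for expectation given $\mathcal R=(R_1,\dots,R_n)$, and $C$ for absolute constants.

Realize $u_i=G_i/\|G_i\|$, with i.i.d.\ $G_i\sim N(0,I_p)$ independent of $\mathcal R$. Set
\[
W_i=\Sigma^{1/2}u_i,\qquad Z_i=\Lambda^{1/2}G_i=W_i\|G_i\|/\sqrt p,
\]
\[
F_{ij}=U(R_iW_i+R_jW_j),\qquad H_{ij}=a_{ij}Z_i+a_{ji}Z_j,\qquad D_{ij}=F_{ij}-H_{ij}.
\]
The last three vectors are odd in $(G_i,G_j)$, so they have mean zero. Since $a_{ij}^2+a_{ji}^2=1$, the law of $H_{ij}$ given $\mathcal R$ is $N(0,\Lambda)$.

\begin{lemma}\label{le1}
$\ER\|D_{12}\|^2\le18s^2$.
\end{lemma}

\noindent\emph{Proof.}
We use $|t-1|\le|t^2-1|$ for $t\ge0$. As $W_1$ is independent of $\|G_1\|$ and $E\|W_1\|^2=1$,
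\begin{equation}\label{wz}
E\|W_1-Z_1\|^2\le\var(\|G_1\|^2/p)=2/p\le2s^2.
\end{equation}
Let $y=a_{12}W_1+a_{21}W_2$, so that $F_{12}=U(y)$. Then
\[
\|D_{12}\|\le\big|\|y\|-1\big|+\|y-H_{12}\|\le\big|\|H_{12}\|^2-1\big|+2\|y-H_{12}\|.
\]
Here $\ER(\|H_{12}\|^2-1)^2=2s^2$. Also $\ER\|y-H_{12}\|^2\le2s^2$ by (\ref{wz}), because the vectors $W_i-Z_i$ are independent and centered. Minkowski's inequality gives the bound $(3\sqrt2\,s)^2$. \hfill$\Box$

\medskip
For arrays $f_{ij}$ and $g_{ij}$, each given by a fixed vector valued function of $(R_i,G_i,R_j,G_j)$, define the symmetric bilinear form
\[
B(f,g)=\frac1{P_n^4}\sum^*f_{ij}^Tg_{kl}.
\]

\begin{lemma}\label{le2}
If $f_{12}$ and $g_{12}$ are square integrable with mean zero, then $E\,B(f,g)^2\le Cn^{-2}E(f_{12}^Tg_{34})^2$.
\end{lemma}

\noindent\emph{Proof.}
Expand the square. If $(i,j,k,l)$ shares at most one index with the second quadruple, then $f_{ij}$ or $g_{kl}$ is independent of the other three vectors, and the term has mean zero. The other terms form a fraction $O(n^{-2})$ of the total. Apply the Cauchy--Schwarz inequality to each of them. \hfill$\Box$

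\subsection{Proof of Theorem 1}
Under $H_0$, $T_n=B(F,F)=B(H,H)+2B(D,H)+B(D,D)$. By Lemma \ref{le1},
\[
E(D_{12}^TH_{34})^2=E(D_{12}^T\Lambda D_{12})\le18\lambda s^2,\qquad
E(D_{12}^TD_{34})^2\le(18s^2)^2.
\]
Both are $o(s^2)$, so Lemma \ref{le2} gives $B(F,F)=B(H,H)+o_p(\sigma_n)$.

For $i\ne k$, let $m_{ik}$ be the average of $a_{ij}a_{kl}$ over distinct $j,l\notin\{i,k\}$, and put $m_{ii}=0$. The matrix $M=(m_{ik})$ is symmetric and nonzero, and depends only on $\mathcal R$. Expanding $H$ gives
\[
B(H,H)=\frac4{n(n-1)}\sum_{i,k}m_{ik}Z_i^TZ_k=2\hat\tau\sigma_n\sqrt{\frac n{n-1}}\;N_n,
\]
where
\[
\hat\tau^2=\frac{\tr(M^2)}{n(n-1)},\qquad
N_n=\frac{\sum_{i,k}m_{ik}G_i^T\Lambda G_k}{s\sqrt{2\,\tr(M^2)}}.
\]

Given $\mathcal R$, the numerator of $N_n$ is a quadratic form in standard normal variables. Its matrix is $M\otimes\Lambda$, which has trace zero. Diagonalizing it, we get $N_n=\sum_j\gamma_j(\zeta_j^2-1)/\sqrt2$ with independent standard normal $\zeta_j$. Each $\gamma_j$ is an eigenvalue of $M/\sqrt{\tr(M^2)}$ times an eigenvalue of $\Lambda/s$. Hence $\sum\gamma_j^2=1$ and $\sum|\gamma_j|^3\le\max|\gamma_j|\le\lambda/s$.

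For a sum of independent centered variables with total variance one, the Berry--Esseen theorem bounds the Kolmogorov distance to $\Phi$ by $C$ times the sum of the third absolute moments (Feller, 1971, Section XVI.5). So, whatever the radii are,
\begin{equation}\label{be}
\sup_x|P(N_n\le x\mid\mathcal R)-\Phi(x)|\le C\lambda/s\to0.
\end{equation}

Next, $\hat\tau^2$ is an average of products $a_{ij}a_{ij'}a_{kl}a_{kl'}\in[0,1]$. All but a fraction $O(1/n)$ of them have six distinct indices, and hence mean $\tau^2$. All but a fraction $O(1/n)$ of the pairs of products share no index, and hence are independent. Thus $E(\hat\tau^2-\tau^2)^2=O(1/n)$, and
\begin{equation}\label{null}
B(F,F)/\sigma_n=2\tau N_n+o_p(1).
\end{equation}
As $\tau\ge1/4$, this proves the limit law and the first equivalence.

For the second equivalence, note that $1-2\tau=E(a_{12}-a_{13})^2$. This tends to zero if $R_1/R_2\cp1$. Conversely, fix $\epsilon>0$. On the event $\{R_2\le R_1\le R_3,\ R_3/R_2>1+\epsilon\}$ we have $a_{12}\ge2^{-1/2}\ge a_{13}$, and one of $R_1/R_2$ and $R_3/R_1$ exceeds $\sqrt{1+\epsilon}$. So $a_{12}-a_{13}$ is bounded away from zero there, and $\tau\to1/2$ forces the probability of the event to zero. Summing over the six orderings of the three radii gives $R_1/R_2\cp1$. \hfill$\Box$

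\subsection{Proof of Theorem 2}
Let $q_{ij}=\|X_i+X_j\|^{-1}$. We first compare it with $b_{ij}$.

\begin{lemma}\label{le3}
If $\lambda\le1/8$, then $\ER q_{12}^2\le Cb_{12}^2$ and $\ER|q_{12}-b_{12}|\le C\sqrt\lambda\,b_{12}$. In particular, $c_0\sim Eb_{12}$ under (C1).
\end{lemma}

\noindent\emph{Proof.}
Write $L=b_{12}/q_{12}=\|x_1W_1+x_2W_2+z\|$, where $x_i=b_{12}R_i$ and $z=2b_{12}\theta$ satisfy $x_1^2+x_2^2+\|z\|^2=1$. Given $\mathcal R$, the variable $\|x_1Z_1+x_2Z_2+z\|^2$ has mean one and variance at most $2s^2+4\lambda$. With (\ref{wz}), this gives $\ER(L-1)^2\le C\lambda$. Since $|L^{-1}-1|=|L-1|/L$, it remains to show that $\ER L^{-2}\le C$.

Let $h_i$ be the distance from $W_i$ to the span of $W_{3-i}$ and $\theta$. Then $x_ih_i\le L$, so
\[
1\le x_1+x_2+\|z\|\le L+\sum_{i=1}^2x_i(1+\|W_i\|)\le L\Big\{1+\sum_{i=1}^2\frac{1+\|W_i\|}{h_i}\Big\}.
\]
By the Cauchy--Schwarz inequality, it suffices to bound $E\|W_1\|^4$ and $Eh_1^{-4}$. Condition on $W_2$. Then $h_1=\|QW_1\|$ for a fixed orthogonal projection $Q$ of corank at most two. By Jensen's inequality for the independent factor $\|G_1\|^2/p$, replacing $W_1$ by $Z_1$ can only increase the two moments.

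Now $E\|Z_1\|^4=1+2s^2\le3$. The eigenvalues $\nu_j$ of $Q\Lambda Q$ lie in $[0,1/8]$, and their sum is at least $1-2\lambda\ge3/4$. Bernoulli's inequality gives $1+2t\nu_j\ge(1+t/4)^{8\nu_j}$. Using $x^{-2}=\int_0^\infty te^{-tx}dt$, we obtain
\[
E\|QZ_1\|^{-4}=\int_0^\infty t\prod_j(1+2t\nu_j)^{-1/2}dt\le\int_0^\infty\frac{t\,dt}{(1+t/4)^3}=8.
\]
This proves the lemma. \hfill$\Box$

\medskip
We have the exact identity $U(X_i+X_j)=F_{ij}+d_{ij}$, where
\[
d_{ij}=2q_{ij}\theta+t_{ij}F_{ij},\qquad t_{ij}=q_{ij}\|R_iW_i+R_jW_j\|-1.
\]
The triangle inequality gives $|t_{ij}|\le2q_{ij}\|\theta\|$, so $E\|d_{12}\|\le4c_0\|\theta\|$. By Lemma \ref{le1}, every fixed vector $v$ satisfies
\begin{equation}\label{dir}
\ER(v^TF_{12})^2\le(2\lambda+36s^2)\|v\|^2\le38\lambda\|v\|^2.
\end{equation}
We treat the last two terms of $T_n=B(F,F)+2B(F,d)+B(d,d)$ in turn.

The term $B(F,d)$ is the average of $d_{kl}^T\bar F_{kl}$, where $\bar F_{kl}$ averages $F_{ij}$ over the pairs that avoid $k$ and $l$. Only overlapping pairs are correlated, so (\ref{dir}) gives $E(v^T\bar F_{kl})^2\le C\lambda\|v\|^2/n$. Condition on $d_{kl}$, which is independent of $\bar F_{kl}$. By (C3) and $\lambda/n=o(\sigma_n)$,
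\[
E|B(F,d)|\le C\sqrt{\lambda/n}\;c_0\|\theta\|=o(\sigma_n).
\]

Next put $r_{ij}=d_{ij}-2b_{ij}\theta=2(q_{ij}-b_{ij})\theta+t_{ij}F_{ij}$. Lemma \ref{le3}, (\ref{dir}) and the conditional Cauchy--Schwarz inequality give, for large $n$ and $p$,
\[
E|v^Tr_{12}|\le2\|\theta\|\,E\big\{\|v\|\,|q_{12}-b_{12}|+q_{12}|v^TF_{12}|\big\}
\le C\sqrt\lambda\,c_0\|\theta\|\,\|v\|.
\]
Apply this conditionally on $v=d_{34}+2b_{34}\theta$, which is independent of $r_{12}$:
\[
E\big|B(d,d)-4K_n\|\theta\|^2\big|=E|B(r,d+2b\theta)|\le C\sqrt\lambda\,c_0^2\|\theta\|^2=o(\sigma_n).
\]
Therefore $T_n=B(F,F)+4K_n\|\theta\|^2+o_p(\sigma_n)$. Since $F$ does not involve $\theta$, the limit law follows from (\ref{be}) and (\ref{null}).

For (a) and (b), let $\Delta_n=4(K_n-c_0^2)\|\theta\|^2/\sigma_n$. It is a function of $\mathcal R$, it is bounded below by a constant by (C3), and
\[
(T_n-4c_0^2\|\theta\|^2)/\sigma_n=2\tau N_n+\Delta_n+o_p(1).
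\]
By (\ref{be}), limit laws are unchanged if $N_n$ is replaced by a standard normal variable independent of $\Delta_n$. Pass to a subsequence on which $\tau\to\tau_*$, and let $\kappa\ge4\tau_*^2$. Characteristic functions show that the left side tends to $N(0,\kappa)$ if and only if $\Delta_n\cd N(0,\kappa-4\tau_*^2)$. As $\Delta_n$ is bounded below, this happens if and only if $\kappa=4\tau_*^2$ and $\Delta_n\cp0$. Taking $\kappa=4\tau_*^2$ gives (a), and taking $\kappa=1$ gives (b).

For (c), note that $0\le1-\rho b_{12}\le\min(1,2\|\theta\|b_{12})$. Also $\|\theta\|Eb_{12}\to0$ by (C3) and Lemma \ref{le3}. Under (C5), therefore,
\[
0\le c_1-Eb_{12}=E\{\rho^{-1}(1-\rho b_{12})\}\le\big(2\|\theta\|\,Eb_{12}\,E\rho^{-2}\big)^{1/2}=o(c_1).
\]
Hence $c_0\sim Eb_{12}\sim c_1$. Finally $EK_n=(Eb_{12})^2$, and counting overlapping quadruples gives $\var(K_n)\le C(Eb_{12}^2)^2/n=O(c_1^4/n)$. So $K_n/c_0^2\cp1$, and (C4) follows from (C3). \hfill$\Box$

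\vspace{0.5cm}\noindent{\small\bf References}\footnotesize
\begin{description}
\item Chakraborty, A., Chaudhuri, P. 2017. Tests for high-dimensional data based on means, spatial signs and spatial ranks. Ann. Statist. 45, 771--799. Theorem numbering follows arXiv:1505.05691.

\item Chen, S.X., Qin, Y.L. 2010. A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist. 38, 808--835.

\item Feller, W. 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley, New York.

\item Feng, L. 2015a. High dimensional spatial rank test for two-sample location problem. arXiv:1506.08315.

\item Feng, L. 2015b. Optimal sign test for high dimensional location parameters. arXiv:1506.08467.

\item Feng, L. 2018. Power comparison between high dimensional $t$-test, sign, and signed rank tests. arXiv:1812.10625.

\item Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. Ann. Math. Statist. 19, 293--325.

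\item Wang, L., Peng, B., Li, R. 2015. A high-dimensional nonparametric multivariate test for mean vector. J. Amer. Statist. Assoc. 110, 1658--1669.

\item Xu, M., Zhang, D., Wu, W.B. 2014. $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

\item Zhao, P., Feng, L. 2026. Note on high dimensional spatial-sign test for one sample problem. arXiv:2601.08736.
\end{description}

\end{document}
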